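# Zero-Order Couplings and the Range of Kalman Weights for Transport Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the system $y_t+Ay_x=My+Bu$ on the real line, where $A$ is diagonalizable over $\mathbb R$ and $(A,B)$ satisfies the Kalman rank condition. For $M=0$, Simpore proved that a direction of Kalman depth $k$ is observed with the low-frequency weight $|\xi|^{2k}$. We determine all the weights that occur when $(A,B)$ is fixed and $M$ ranges over the real matrices.

A family of vanishing orders occurs for the eigenvalues of the observation Gramian if and only if its partial sums do not exceed those of the Kalman depths. In particular, an arbitrarily small coupling can concentrate the sum of all the depths in one eigenvalue. For $N$ equations and one control, the worst weight then changes from $|\xi|^{2(N-1)}$ to $|\xi|^{N(N-1)}$, and no coupling gives a higher order. The extremal couplings form a set of the same dimension as those that preserve the Kalman-adapted norm. We deduce lower bounds for transport in periodic media and for the loss of derivatives on the torus.

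## 1. Introduction

When a hyperbolic system is only partly observed, its hidden components must be read from their effect on the measured ones. On the real line this effect can be very weak for long waves. We ask how far its strength is determined by the principal part of the system.

We study

$$y_t+Ay_x=My+B\chi_{\mathcal O}u,\qquad (t,x)\in(0,T)\times\mathbb R, \tag{1.1}$$

where $A,M\in\mathbb R^{N\times N}$, $B\in\mathbb R^{N\times m}$, and $\mathcal O\subset\mathbb R$ is measurable. We call $M$ the *coupling*. The adjoint system and its observed energy are

$$q_t+A^\top q_x+M^\top q=0,\quad q(T)=q_T,\qquad \mathcal E_{\mathcal O}(q_T):=\int_0^T\!\!\int_{\mathcal O}|B^\top q|^2\,dx\,dt .$$

Our standing hypothesis is

$$A\text{ is diagonalizable over }\mathbb R,\qquad \operatorname{rank}(B,AB,\dots,A^{N-1}B)=N. \tag{H}$$

The Fourier transform is $\widehat f(\xi)=(2\pi)^{-1/2}\int f e^{-ix\xi}dx$. Constants in $\lesssim$ and $\asymp$ may depend on $A,B,M$ and $T$.

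### 1.1. A loss beyond the Kalman index

Put $L(s)=sA^\top+M^\top$. By Plancherel's theorem,

$$\mathcal E_{\mathbb R}(q_T)=\int_{\mathbb R}\widehat q_T^{\,*}\,\mathcal G_T(\xi)\,\widehat q_T\,d\xi,\qquad z^*\mathcal G_T(\xi)z:=\int_0^T|B^\top e^{tL(i\xi)}z|^2dt .$$

For $M=0$, the smallest eigenvalue of the Gramian $\mathcal G_T(\xi)$ behaves like $|\xi|^{2K}$ near the origin, where $K$ is the Kalman index [10]. A coupling gives the components new ways to interact, so one might expect it to reduce this loss. It can also increase it.

Take the Euler-type pair of [10, §2.4], for which $K=2$, and add a coupling of rank one:

$$A=\begin{pmatrix}2&1&0\\1&2&1\\0&0&2\end{pmatrix},\qquad B=\begin{pmatrix}0\\0\\1\end{pmatrix},\qquad M=\varepsilon\begin{pmatrix}1&0&1\\0&0&0\\0&0&0\end{pmatrix}. \tag{1.2}$$

We check in §2.4 that

$$z^*\mathcal G_T(\xi)z\asymp |z_3|^2+|\varepsilon z_1+i\xi z_2|^2+\xi^4|z_1|^2,\qquad |\xi|\le1. \tag{1.3}$$

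For $\varepsilon=0$ the weights are $1,\xi^2,\xi^4$. For $\varepsilon\ne0$, every fixed nonzero vector has observed energy at least of order $\xi^2$. However, the vector $z=(-i\xi/\varepsilon,1,0)^\top$ has observed energy of order $\xi^6$. The worst direction now moves with the frequency, and tests on individual Kalman layers miss it.

### 1.2. Redistribution of the depths and main contributions

In this example the orders $(0,1,2)$ have become $(0,0,3)$, with the same sum. For a general pair satisfying (H), let $\kappa_1\le\dots\le\kappa_N$ be the Kalman depths and $D$ their sum. We prove the following.

- The vanishing orders of the $N$ Gramian eigenvalues, at all real frequencies, obey $N$ inequalities involving only the depths. Every family of orders obeying these inequalities is produced by a real coupling.
- The highest order, which is $K$ for $M=0$, can be any of $0,1,\dots,D$ and nothing else. Each value is attained by arbitrarily small couplings. For one control, $D=N(N-1)/2$.
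- The observed energy stays equivalent to the squared norm of [10] exactly when $M$ preserves the Kalman filtration. Every admissible family of total order $D$ is produced by a set of couplings of the same dimension as this linear space.

The classification concerns whole-line observation and couplings with no symmetry constraint. The resulting lower bounds on the cost hold for every observation set and every time.

### 1.3. Related work

The closest work is Simpore's paper [10]. It identifies the weights for $M=0$ and lists lower-order couplings and variable coefficients as further directions. The sequel [11] extends the localized estimate for the uncoupled system to Jordan blocks.

The Kalman matrix of a full Fourier symbol is an established tool. Koenig and Lissy [6] use it for parabolic–transport systems on the torus. Crin-Barat, Liverani, Shou and Zuazua [5] use it to obtain decay estimates under non-symmetric relaxation. These works analyze a given system, and Section 3 is in their spirit. The main point here is the converse: the construction of a coupling with prescribed degeneracies for a given pair $(A,B)$. We know of no earlier result of this kind.

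Our inequalities have the shape of those in Rosenbrock's theorem [9], which compares the invariant factors of $sI-A-BF$ with the controllability indices. We assign the invariant factors of a different matrix, and they are unaffected by feedback.

The proof borrows ideas from algebraic geometry. Lemma 4.1 is related to the theorem of Ciliberto and Miranda [3] on interpolation along generic curves. Here the first coordinates of the interpolation points are prescribed and may coincide, and we use a tangent-space argument of Terracini type. For one control, the passage from interpolation data to a matrix pencil is a form of the Hilbert–Burch correspondence; see [4]. The equality of dimensions parallels a known property of Hilbert schemes, namely that the subschemes supported on a curve form families of equal dimension indexed by partitions [8]. None of these results is needed in the proofs.

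### 1.4. Organization of the paper

Section 2 contains the statements. Section 3 reduces the Gramian to a polynomial matrix and proves that the inequalities are necessary. Section 4 constructs the couplings, and Section 5 counts them. Section 6 proves the corollaries, and Section 7 lists open questions.

## 2. Main results

### 2.1. Kalman depths and weight profiles

Following [10], let

$$\mathcal K_k=\operatorname{Ran}(B,AB,\dots,A^kB),\qquad \mathcal K_{-1}=\{0\},\qquad \mathcal V_k=\mathcal K_k\cap\mathcal K_{k-1}^\perp .$$

Let $K$ be the first index with $\mathcal K_K=\mathbb R^N$, and let $\Pi_k$ be the orthogonal projector onto $\mathcal V_k$. The Kalman-adapted norm is

$$\|q\|_{\mathcal Y_K^-}^2=\sum_{k=0}^K\int_{\mathbb R}\min\{|\xi|^{2k},1\}\,|\Pi_k\widehat q|^2\,d\xi .$$

Put $\nu_k=\dim\mathcal V_k$. The *depths* $\kappa_1\le\dots\le\kappa_N$ are the integers $0,\dots,K$, with $k$ repeated $\nu_k$ times. The *total depth* is $D=\kappa_1+\dots+\kappa_N$.

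A *profile* $d$ is a family of integers

$$0\le d_1(\eta)\le\dots\le d_N(\eta),\qquad \eta\in\mathbb R,$$

which is even in $\eta$ and vanishes for all but finitely many $\eta$. Its total order and its weights are

$$|d|=\sum_{j,\eta}d_j(\eta),\qquad w_j(\xi)=\prod_\eta\min\{|\xi-\eta|,1\}^{2d_j(\eta)} .$$

### 2.2. Classification of the weights

**Theorem 2.1.** *Assume (H).*

*(i) Each $M\in\mathbb R^{N\times N}$ has a unique profile such that, for every $T>0$, the eigenvalues $\gamma_1\ge\dots\ge\gamma_N$ of $\mathcal G_T(\xi)$ satisfy $\gamma_j(\xi)\asymp w_j(\xi)$ on $\mathbb R$. Moreover, there is a matrix function $V$, bounded with bounded inverse, such that*

$$\mathcal E_{\mathbb R}(q_T)\asymp\sum_{j=1}^N\int_{\mathbb R}w_j(\xi)\,\big|(V(\xi)\widehat q_T(\xi))_j\big|^2d\xi,\qquad q_T\in L^2(\mathbb R)^N. \tag{2.1}$$

*(ii) A profile $d$ is the profile of some real coupling if and only if*

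$$\sum_{\eta\in\mathbb R}\big(d_1(\eta)+\dots+d_\ell(\eta)\big)\le\kappa_1+\dots+\kappa_\ell,\qquad \ell=1,\dots,N. \tag{2.2}$$

*(iii) If the profile of $M$ vanishes for $\eta\neq0$, then $\varepsilon M$ has the same profile for every $\varepsilon>0$.*

For $M=0$ the profile is $d_j(0)=\kappa_j$, so all the inequalities (2.2) are equalities. The next theorem shows that the other profiles of total order $D$ are, in the sense of dimension, just as common. Let

$$\mathcal S=\{M:\ M\mathcal K_k\subset\mathcal K_k\text{ for all }k\},\qquad \dim\mathcal S=\sum_{k\le\ell}\nu_k\nu_\ell .$$

**Theorem 2.2.** *Assume (H), and let $T>0$.*

*(i) One has $\mathcal E_{\mathbb R}(q_T)\asymp\|q_T\|^2_{\mathcal Y_K^-}$ if and only if $M\in\mathcal S$.*

*(ii) If $d$ satisfies (2.2) and $|d|=D$, the couplings with profile $d$ form a semialgebraic set of dimension $\dim\mathcal S$.*

*(iii) If $\operatorname{rank}B=1$ and $d$ satisfies (2.2), the couplings with profile $d$ form a semialgebraic set of codimension $|d|$.*

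*Remark.* By Hilbert space duality [12], (2.1) also identifies the states reachable from zero with $L^2$ controls on $\mathcal O=\mathbb R$. They are those with $\sum_j\int w_j^{-1}|((V^*)^{-1}\widehat y)_j|^2d\xi<\infty$. For data with Fourier support in a fixed bounded interval, the Logvinenko–Sereda inequality [7] extends (2.1) to thick observation sets.

### 2.3. Consequences for observability and control

Let $\mathfrak C_{\mathcal O}(R)\in(0,\infty]$ be the best constant in

$$\|q_T\|_{L^2}^2\le\mathfrak C_{\mathcal O}(R)\,\mathcal E_{\mathcal O}(q_T)$$

for data supported in an interval of length $R$. Define the *loss* of $M$ by $\delta(M)=\max_\eta d_N(\eta)$. Thus $\delta(0)=K$.

**Corollary 2.3.** *Assume (H).*

*(i) For every $T>0$, one has $\mathfrak C_{\mathbb R}(R)\asymp R^{2\delta(M)}$ as $R\to\infty$. The lower bound holds for every $\mathcal O$.*

*(ii) The values of $\delta(M)$ are exactly $0,1,\dots,D$. Each is attained by arbitrarily small couplings.*

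*(iii) If $\operatorname{rank}B\ge N-1$, the estimate $\|q_T\|^2_{\mathcal Y_K^-}\lesssim\mathcal E_{\mathbb R}(q_T)$ holds for all $M$ and $T$. If $\operatorname{rank}B\le N-2$, there are arbitrarily small $M$ for which it fails for every $T$.*

The same losses occur without a zero-order term in the controlled equation, once the coefficients vary.

**Corollary 2.4.** *Assume (H) and $0\notin\sigma(A)$, and let $\delta\in\{0,\dots,D\}$. There is an analytic $2\pi$-periodic map $P:\mathbb R\to GL_N(\mathbb R)$ such that the adjoint of*

$$y_t+P(x)^{-1}AP(x)\,y_x=P(x)^{-1}Bu \tag{2.3}$$

*satisfies $\mathfrak C_{\mathbb R}(R)\asymp R^{2\delta}$ as $R\to\infty$, for every $T>0$.*

At every point, (2.3) has the same speeds and the same Kalman depths as $(A,B)$.

If the Kalman condition is imposed only on the full symbol, the loss can be moved to infinite frequency.

**Corollary 2.5.** *For every $N\ge2$ there are $A,M\in\mathbb R^{N\times N}$ and $b\in\mathbb R^N$ with the following properties. The eigenvalues of $A$ are real, simple and nonzero. The pair $(sA+M,b)$ satisfies the Kalman condition for every $s\in\mathbb C$. If, for some $T>0$ and $\beta\ge0$, all data in $H^\beta(\mathbb T)^N$ can be steered to zero in $y_t+Ay_x=My+bu$ with $u\in L^2((0,T)\times\mathbb T)$, then $\beta\ge N(N-1)/2$.*

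For parabolic–transport systems of $n$ equations, Koenig and Lissy [6, Theorem 1] show that data in $H^{4n(n-1)}$ are null controllable above the geometric time, under the Kalman condition at each Fourier mode. Appending a decoupled controlled heat equation to Corollary 2.5 shows that their exponent cannot be lowered below $(n-1)(n-2)/2$.

### 2.4. The Euler-type example

For (1.2), put $H=s(A-2I)+M$. Then

$$HB=(\varepsilon,s,0)^\top,\qquad H^2B-\varepsilon HB=(s^2,0,0)^\top .$$

Together with $B$, these vectors generate the module $\Lambda_M$ defined below. Lemma 3.2 therefore gives (1.3).

The depths are $(0,1,2)$. By Theorem 2.1, the profiles supported at the origin that occur are

$$(0,0,0),\quad(0,0,1),\quad(0,0,2),\quad(0,1,1),\quad(0,1,2),\quad(0,0,3).$$

Their codimensions are $0,1,2,2,3,3$, respectively.

## 3. Whole-line observability: reduction to invariant factors

### 3.1. The Kalman module

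Set

$$\mathcal R_M(s)=\big(B,(sA+M)B,\dots,(sA+M)^{N-1}B\big),$$

and let $\Lambda_M\subset\mathbb R[s]^N$ be the $\mathbb R[s]$-module generated by its columns. By the Cayley–Hamilton theorem, $\Lambda_M$ is the smallest submodule that contains $\operatorname{Ran}B$ and is invariant under $sA+M$. Hence

$$\Lambda_{M+cI+BF}=\Lambda_M,\qquad c\in\mathbb R,\quad F\in\mathbb R^{m\times N}. \tag{3.1}$$

**Lemma 3.1.** *The matrix $\mathcal R_M$ has rank $N$ over $\mathbb R(s)$. Its monic invariant factors $\psi_1\mid\dots\mid\psi_N$ satisfy*

$$\deg\psi_1+\dots+\deg\psi_\ell\le\kappa_1+\dots+\kappa_\ell,\qquad \ell=1,\dots,N. \tag{3.2}$$

*In particular, $Q_M:=\mathbb R[s]^N/\Lambda_M\cong\bigoplus_j\mathbb R[s]/(\psi_j)$ has real dimension at most $D$.*

*Proof.* Choose columns $b_1,\dots,b_N$ of $B$, with repetitions allowed, so that the vectors $A^{\kappa_j}b_j$ with $\kappa_j=k$ form a basis of $\mathcal K_k$ modulo $\mathcal K_{k-1}$. The columns $(sA+M)^{\kappa_j}b_j$ of $\mathcal R_M$ have degrees $\kappa_j$ and linearly independent leading coefficients. Some $\ell\times\ell$ minor of the first $\ell$ of them therefore has degree exactly $\kappa_1+\dots+\kappa_\ell$. The product $\psi_1\cdots\psi_\ell$ is the greatest common divisor of all $\ell\times\ell$ minors, so it divides this one. ∎

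### 3.2. Bounded and high frequencies

**Lemma 3.2.** *Let $u_1,\dots,u_n$ generate $\Lambda_M$. On every bounded set of frequencies,*

$$z^*\mathcal G_T(\xi)z\asymp\sum_k|u_k(i\xi)^\top z|^2,\qquad z\in\mathbb C^N .$$

*Proof.* Two generating families are polynomial combinations of each other, so it suffices to treat the columns of $\mathcal R_M$. Each component $f$ of $B^\top e^{tL(i\xi)}z$ solves the scalar equation $\det(\partial_t-L(i\xi))f=0$ of order $N$. For solutions of this equation, $\|f\|^2_{L^2(0,T)}$ is a positive definite Hermitian form in $(f(0),\dots,f^{(N-1)}(0))$ that depends continuously on $\xi$. By compactness,

$$z^*\mathcal G_T(\xi)z\asymp\sum_{k<N}|B^\top L(i\xi)^kz|^2=|\mathcal R_M(i\xi)^\top z|^2 .\qquad∎$$

**Lemma 3.3.** *As $|\xi|\to\infty$, $\mathcal G_T(\xi)$ converges to a positive definite matrix.*

*Proof.* Let $P_\lambda$ be the spectral projectors of $A^\top$, and put

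$$M_0=\sum_\lambda P_\lambda M^\top P_\lambda,\qquad S=\sum_{\lambda\ne\mu}\frac{P_\lambda M^\top P_\mu}{\mu-\lambda}.$$

Then $A^\top S-SA^\top=M_0-M^\top$, so

$$(I+S/s)^{-1}L(s)(I+S/s)=sA^\top+M_0+O(|s|^{-1}).$$

The matrix $M_0$ commutes with $A^\top$, and $e^{it\xi A^\top}$ is uniformly bounded. Duhamel's formula and Gronwall's inequality give

$$e^{tL(i\xi)}=\sum_\lambda e^{it\xi\lambda}e^{tM_0}P_\lambda+O(|\xi|^{-1}),\qquad 0\le t\le T .$$

By the Riemann–Lebesgue lemma,

$$z^*\mathcal G_T(\xi)z\longrightarrow\sum_\lambda\int_0^T|B^\top e^{tM_0}P_\lambda z|^2dt .$$

If the limit is zero, then $B^\top P_\lambda z=0$ for all $\lambda$. The Kalman condition makes $B^\top$ injective on each eigenspace of $A^\top$, so $z=0$. ∎

### 3.3. The profile of a coupling

*Proof of Theorem 2.1, except for sufficiency in (ii).* Define

$$d_j(\eta)=\text{multiplicity of }i\eta\text{ as a root of }\psi_j. \tag{3.3}$$

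This is a profile, because the $\psi_j$ are real and each divides the next. By (3.2), it satisfies (2.2).

Write the Smith form as

$$\mathcal R_M(s)^\top=U_1(s)\begin{pmatrix}\operatorname{diag}(\psi_1,\dots,\psi_N)\\0\end{pmatrix}U_2(s), \tag{3.4}$$

where $U_1,U_2$ are real polynomial matrices with polynomial inverses. Fix $\xi_0>0$ such that all the weights equal $1$ for $|\xi|\ge\xi_0$. Put $V(\xi)=U_2(i\xi)$ for $|\xi|\le\xi_0$, and $V(\xi)=I$ otherwise.

We claim that

$$z^*\mathcal G_T(\xi)z\asymp\sum_jw_j(\xi)\,|(V(\xi)z)_j|^2,\qquad \xi\in\mathbb R .$$

For $|\xi|\le\xi_0$, this follows from Lemma 3.2 and $|\psi_j(i\xi)|^2\asymp w_j(\xi)$. For $|\xi|\ge\xi_0$, the Gramian is continuous and positive definite by Lemma 3.2, and it has a positive definite limit by Lemma 3.3. This proves the claim, and integration gives (2.1).

Since $w_1\ge\dots\ge w_N$, the min–max principle gives $\gamma_j\asymp w_j$. These relations determine the profile.

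Finally, $\mathcal R_{\varepsilon M}(\varepsilon s)=\mathcal R_M(s)\operatorname{diag}(\varepsilon^kI_m)_{0\le k<N}$. The profile of $\varepsilon M$ is therefore $d_j(\eta/\varepsilon)$, which proves (iii). ∎

## 4. Construction of couplings with prescribed weights

We first choose a $D$-dimensional module with the required invariant factors. We then find a coupling for which this module parametrizes exponential-polynomial adjoint solutions with $B^\top q=0$. The link between the two is an interpolation problem in two variables.

### 4.1. Brunovský coordinates

Let $r=\operatorname{rank}B$. Brunovský's theorem [2] provides a matrix $F$ and a basis $f_{\alpha,k}$ of $\mathbb R^N$, with $1\le\alpha\le r$ and $0\le k\le n_\alpha$, such that the $f_{\alpha,0}$ span $\operatorname{Ran}B$ and

$$(A+BF)f_{\alpha,k}=f_{\alpha,k+1},\qquad f_{\alpha,n_\alpha+1}:=0 .$$

Feedback does not change the Kalman filtration. Hence the dual basis $e_{\alpha,k}$ satisfies

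$$\mathcal K_\ell^\perp=\operatorname{span}\{e_{\alpha,k}:k>\ell\},\qquad A^\top e_{\alpha,k}=e_{\alpha,k-1}\quad(k\ge1). \tag{4.1}$$

The depths are the second indices $k$, counted with multiplicity.

Let $\mathcal P$ be the space of tuples $p=(p_1,\dots,p_r)$, where $p_\alpha\in\mathbb R[s,\tau]$ has total degree less than $n_\alpha$. If $n_\alpha=0$, this means $p_\alpha=0$. For $1\le k\le n_\alpha$, the coefficient of $\tau^{n_\alpha-k}$ in $p_\alpha$ is an arbitrary polynomial in $s$ of degree less than $k$. Thus $\dim\mathcal P=D$.

Define a linear map $\Gamma:\mathcal P\to\mathbb R^N$ as follows. In the $\alpha$-th entry it sends $s^{k-1}\tau^{n_\alpha-k}$ to $e_{\alpha,k}$ for $1\le k\le n_\alpha$, and it sends monomials of lower degree to zero. It has three properties.

- **(Γ1)** $\operatorname{Ran}\Gamma=\ker B^\top$.
- **(Γ2)** If $\Gamma p=0$, then $sp,\tau p\in\mathcal P$ and $\Gamma(\tau p)=A^\top\Gamma(sp)$.
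- **(Γ3)** If $p\ne0$, there is $\ell\ge0$ with $s^\ell p\in\mathcal P$ and $\Gamma(s^\ell p)\neq0$.

The first two follow from (4.1) by checking on monomials. For the third, take the largest $\ell$ with $s^\ell p\in\mathcal P$.

### 4.2. An interpolation lemma

**Lemma 4.1.** *Let $\theta_1,\dots,\theta_N\in\mathbb R[s]$ be monic, and suppose that*

$$\sum_j\min\{h,\deg\theta_j\}\le\sum_j\min\{h,\kappa_j\}\qquad\text{for all integers }h\ge0. \tag{4.2}$$

*Let $W$ be the algebra $\prod_j\mathbb R[s]/(\theta_j)$. Then there are $\phi,g_1,\dots,g_r\in W$ for which the map*

$$E:\mathcal P\to W,\qquad Ep=\sum_\alpha p_\alpha(s,\phi)\,g_\alpha,$$

*is onto.*

*Proof.* We use induction on $\dim W$. The case $W=0$ is trivial.

**Step 1: Choice of the parameters.** The algebra $W$ has finitely many minimal nonzero ideals. Each such ideal $J$ is generated by $\theta_j/\pi$ in the $j$-th factor, for some $j$ and some monic irreducible divisor $\pi$ of $\theta_j$. The quotient $W/J$ is obtained by replacing $\theta_j$ with $\theta_j/\pi$, which preserves (4.2).

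The matrix of $E$ depends polynomially on $(\phi,g)\in W^{r+1}$. Each of the following conditions therefore holds outside a proper algebraic subset:

- (a) $E$ has the largest rank attained on $W^{r+1}$;
- (b) every $g_\alpha$ is invertible in $W$;
- (c) $\operatorname{Ran}E+J=W$ for every minimal nonzero ideal $J$.

For (c) we use the induction hypothesis, once for each $J$.

Fix parameters satisfying all three conditions, and suppose that $E$ is not onto. Every nonzero ideal contains a minimal one, so (c) implies that

$$\operatorname{Ran}E\text{ contains no nonzero ideal of }W. \tag{4.3}$$

**Step 2: The kernel is stable under $\partial_\tau$.** Let $E_\varepsilon$ be obtained by moving the parameters along a line, with $E_0=E$, and let $\dot E$ be the derivative at $\varepsilon=0$. Then

$$\dot E(\ker E)\subset\operatorname{Ran}E. \tag{4.4}$$

Indeed, if $Ep=0$, then $\varepsilon^{-1}E_\varepsilon p\to\dot Ep$. If this limit were outside $\operatorname{Ran}E$, the rank of $E_\varepsilon$ would exceed that of $E$ for small $\varepsilon\ne0$, contrary to (a).

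Let $p\in\ker E$. Move $g_\alpha$ in an arbitrary direction $v\in W$. By (4.4), $v\,p_\alpha(s,\phi)\in\operatorname{Ran}E$ for all $v$. By (4.3),

$$p_\alpha(s,\phi)=0\qquad\text{for every }\alpha .$$

In particular, the tuple obtained from $p$ by keeping only its $\alpha$-th entry lies in $\ker E$. Apply (4.4) to this tuple, now moving $\phi$ in the direction $v$. This gives $v\,g_\alpha(\partial_\tau p_\alpha)(s,\phi)\in\operatorname{Ran}E$ for all $v$. By (4.3) and (b), $(\partial_\tau p_\alpha)(s,\phi)=0$. Hence $\partial_\tau p\in\ker E$.

**Step 3: Dimension count.** Iterating Step 2, we find $(\partial_\tau^kp_\alpha)(s,\phi)=0$ for all $p\in\ker E$ and all $k,\alpha$. By Taylor's formula at $\tau=\phi$, the image of $p_\alpha$ in $W[\tau]$ is zero. The coefficient of each power of $\tau$ in $p_\alpha$ is therefore divisible by the least common multiple of the $\theta_j$.

Let $h$ be the degree of this least common multiple. Its multiples of degree less than $k$ form a space of dimension $(k-h)_+$. So $\dim\ker E\le\sum_j(\kappa_j-h)_+$, and

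$$\operatorname{rank}E\ge\sum_j\min\{h,\kappa_j\}\ge\sum_j\min\{h,\deg\theta_j\}=\sum_j\deg\theta_j=\dim W .$$

Thus $E$ is onto, a contradiction. ∎

### 4.3. From interpolation to a coupling

Fix monic real polynomials $\psi_1\mid\dots\mid\psi_N$ that satisfy (3.2), with equality for $\ell=N$. Let $\mathcal M_\psi$ be the set of couplings with these invariant factors.

Put $W=\prod_j\mathbb R[s]/(\psi_j)$, so that $\dim W=D$. Let $X$ be multiplication by $s$ on $W$, and let $\mathcal Z$ be the algebra of linear maps on $W$ that commute with $X$. We regard the dual $W^*$ as an $\mathbb R[s]$-module in which $s$ acts by composition with $X$. A matrix is similar to its transpose, so $W^*\cong W$ as modules. Consequently, $M\in\mathcal M_\psi$ if and only if $Q_M\cong W^*$.

Call a triple $(M,Y,C)$, with $Y\in\mathcal Z$ and $C:W\to\mathbb R^N$ linear, *compatible* if

$$B^\top C=0,\qquad CY=A^\top CX+M^\top C,\qquad \bigcap_{\ell\ge0}\ker CX^\ell=\{0\}. \tag{4.5}$$

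These conditions say that the functions $q=Ce^{xX-tY}v$, for $v\in W$, form a $D$-dimensional space of adjoint solutions with $B^\top q=0$.

**Lemma 4.2.** *For fixed $M$, the compatible triples $(M,Y,C)$ correspond bijectively to the module isomorphisms $Q_M\to W^*$.*

*Proof.* The module maps $\Theta:\mathbb R[s]^N\to W^*$ correspond to the linear maps $C$ through

$$\Theta\Big(\sum_\ell u_\ell s^\ell\Big)=\sum_\ell u_\ell^\top CX^\ell .$$

The three conditions in (4.5) mean, respectively, that $\Theta$ vanishes on $\operatorname{Ran}B$, that $\Theta((sA+M)u)=\Theta(u)Y$ for all $u$, and that $\Theta$ is onto.

For a compatible triple, $\Theta$ therefore vanishes on $\Lambda_M$ and induces a surjection $Q_M\to W^*$. It is an isomorphism because $\dim Q_M\le D$ by Lemma 3.1.

Conversely, an isomorphism $Q_M\to W^*$ defines $\Theta$, and hence $C$. It carries the endomorphism $sA+M$ of $Q_M$ to a module endomorphism of $W^*$, which is composition with a unique $Y\in\mathcal Z$. The resulting triple is compatible. ∎

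For $(Y,g)\in\mathcal Z\times W^r$, define $E_{Y,g}:\mathcal P\to W$ by

$$E_{Y,g}\,p=\sum_\alpha p_\alpha(X,Y)g_\alpha .$$

Let $\Omega$ be the open set of pairs $(Y,g)$ for which this map is bijective.

**Proposition 4.3.** *The set $\Omega$ is nonempty. For $(Y,g)\in\Omega$ and $C=\Gamma E_{Y,g}^{-1}$, the matrices $M$ that make $(M,Y,C)$ compatible form a nonempty affine space of dimension $rN$. In particular, $\mathcal M_\psi\neq\varnothing$.*

*Proof.* For a nondecreasing sequence $a_1,\dots,a_N$,

$$\sum_j\min\{h,a_j\}=\min_{0\le\ell\le N}\big(a_1+\dots+a_\ell+(N-\ell)h\big).$$

Thus (3.2) implies (4.2) with $\theta_j=\psi_j$. Take $\phi$ and $g$ from Lemma 4.1, and let $Y$ be multiplication by $\phi$. Since $\dim\mathcal P=\dim W$, we have $(Y,g)\in\Omega$.

Now let $(Y,g)\in\Omega$ be arbitrary, and write $E=E_{Y,g}$. The first condition in (4.5) follows from (Γ1). The third follows from (Γ3), because $CX^\ell Ep=\Gamma(s^\ell p)$ whenever $s^\ell p\in\mathcal P$.

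If $v=Ep\in\ker C$, then $\Gamma p=0$, and (Γ2) gives

$$CYv=\Gamma(\tau p)=A^\top\Gamma(sp)=A^\top CXv .$$

So $CY-A^\top CX$ vanishes on $\ker C$ and factors as $M^\top C$. This identity prescribes $M^\top$ on $\operatorname{Ran}C=\ker B^\top$, and leaves it free on a complement of dimension $r$. The last assertion follows from Lemma 4.2. ∎

*End of the proof of Theorem 2.1.* Let $d$ satisfy (2.2). Choose a monic real polynomial $f$ of degree $D-|d|$ with no root on $i\mathbb R$, for instance $(s-1)^{D-|d|}$. Set

$$\psi_j=\prod_\eta(s-i\eta)^{d_j(\eta)}\quad(j<N),\qquad \psi_N=f\prod_\eta(s-i\eta)^{d_N(\eta)}. \tag{4.6}$$

These polynomials are real because $d$ is even. Each divides the next, and they satisfy (3.2) with equality for $\ell=N$. Proposition 4.3 gives $M\in\mathcal M_\psi$. By (3.3), its profile is $d$. ∎

## 5. Rigidity of the Kalman norm and size of the families

### 5.1. Couplings that preserve the norm

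*Proof of Theorem 2.2(i).* Consider the module

$$\Lambda_*=\bigoplus_ks^k\mathcal V_k[s]=\Big\{\sum_ku_ks^k:\ u_k\in\mathcal K_k\Big\}.$$

It has codimension $D$, contains $\operatorname{Ran}B$, and is invariant under $sA$. It is invariant under $M$ exactly when $M\in\mathcal S$. By Lemma 3.1, the inclusion $\Lambda_M\subset\Lambda_*$ forces equality.

If $M\in\mathcal S$, this inclusion holds, so $\Lambda_M=\Lambda_*$. Lemmas 3.2 and 3.3 then give $\mathcal E_{\mathbb R}(q_T)\asymp\|q_T\|^2_{\mathcal Y_K^-}$.

Conversely, assume this equivalence. Concentrating $\widehat q_T$ near $\pm\xi$ gives $z^*\mathcal G_T(\xi)z\lesssim|\xi|^{2k}|z|^2$ for $z\in\mathcal V_k$. By Lemma 3.2, $\Pi_k\mathcal R_M(s)$ is divisible by $s^k$. Hence $\Lambda_M\subset\Lambda_*$, and equality follows. So $\Lambda_*$ is invariant under $sA+M$, and therefore under $M$. ∎

### 5.2. Dimension of the families

We use two standard facts [1]. Projections of semialgebraic sets are semialgebraic. If all fibres of a semialgebraic surjection have dimension $n$, then the dimension of its source is $n$ plus that of its target.

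**Proposition 5.1.** *For $\psi$ as in §4.3, the set $\mathcal M_\psi$ is semialgebraic of dimension $\sum_{k\le\ell}\nu_k\nu_\ell$.*

*Proof.* Let $\mathcal T$ be the set of compatible triples, and put

$$\mathcal I=\{(M,Y,C,g)\in\mathcal T\times W^r:\ CE_{Y,g}=\Gamma\}.$$

Both sets are semialgebraic. We compute $\dim\mathcal I$ in two ways.

**Step 1: Projection to $(Y,g)$.** If $CE_{Y,g}=\Gamma$, then (Γ3) shows that $E_{Y,g}$ is injective, so $(Y,g)\in\Omega$. By Proposition 4.3, $\mathcal I$ projects onto $\Omega$ with fibres of dimension $rN$. Thus

$$\dim\mathcal I=\dim\mathcal Z+rD+rN. \tag{5.1}$$

**Step 2: A filtration of $W$.** Fix a compatible triple, and let

$$W_\ell=\{v\in W:\ CX^av=0\text{ for }0\le a<\ell\},\qquad W_0=W .$$

By (4.5), both $X$ and $Y$ map $W_{\ell+1}$ into $W_\ell$, and $CY=A^\top CX$ on $W_1$. For $v\in W_\ell$, it follows that

$$CX^aY^kv=0\quad(a+k<\ell),\qquad CX^{\ell-k}Y^kv=(A^\top)^kCX^\ell v\quad(0\le k\le\ell). \tag{5.2}$$

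Since $B^\top C=0$, the second identity gives $CX^\ell v\in\mathcal K_\ell^\perp$. So $CX^\ell$ embeds $W_\ell/W_{\ell+1}$ into $\mathcal K_\ell^\perp$. Now $\bigcap_\ell W_\ell=\{0\}$, and

$$\sum_{\ell\ge0}\dim\mathcal K_\ell^\perp=D=\dim W .$$

All these embeddings are therefore onto, and $\dim W_\ell=\sum_j(\kappa_j-\ell)_+$.

**Step 3: Projection to $\mathcal T$.** Suppose that $n_\alpha\ge1$. By (5.2) and (4.1), the identity $CE_{Y,g}=\Gamma$ holds on the $\alpha$-th entry if and only if

$$g_\alpha\in W_{n_\alpha-1},\qquad CX^{n_\alpha-1}g_\alpha=e_{\alpha,n_\alpha}.$$

Since $e_{\alpha,n_\alpha}\in\mathcal K_{n_\alpha-1}^\perp$, Step 2 shows that the solutions form a coset of $W_{n_\alpha}$. If $n_\alpha=0$, then $g_\alpha$ is arbitrary in $W_0$. Hence

$$\dim\mathcal I=\dim\mathcal T+\sum_{\alpha,j}(\kappa_j-n_\alpha)_+. \tag{5.3}$$

**Step 4: Projection to $M$.** By Lemma 4.2, $\mathcal T$ projects onto $\mathcal M_\psi$, which is therefore semialgebraic. Two isomorphisms $Q_M\to W^*$ differ by a unique automorphism of $W^*$. Each fibre is thus parametrized bijectively by $G\mapsto(M,G^{-1}YG,CG)$, with $G$ invertible in $\mathcal Z$. So $\dim\mathcal T=\dim\mathcal M_\psi+\dim\mathcal Z$.

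Comparing with (5.1) and (5.3), we obtain

$$\dim\mathcal M_\psi=\sum_{\alpha,j}\big(1+\min\{n_\alpha,\kappa_j\}\big)=\sum_{k\ge0}\#\{\alpha:n_\alpha\ge k\}\cdot\#\{j:\kappa_j\ge k\}=\sum_{k\le\ell}\nu_k\nu_\ell .\qquad∎$$

*Proof of Theorem 2.2(ii) and (iii).* If $|d|=D$, Lemma 3.1 leaves no room for roots off $i\mathbb R$. The couplings with profile $d$ then form the set $\mathcal M_\psi$ given by (4.6) with $f=1$. This proves (ii).

Now let $\operatorname{rank}B=1$, and let $b$ span $\operatorname{Ran}B$. The couplings with profile $d$ form a semialgebraic set, since (3.3) can be expressed through the vanishing orders of the minors of $\mathcal R_M$ on $i\mathbb R$. Consider on this set the polynomial map

$$M\longmapsto\psi_1\cdots\psi_N=\frac{\det\big(b,(sA+M)b,\dots,(sA+M)^{N-1}b\big)}{\det(b,Ab,\dots,A^{N-1}b)} .$$

Its values are monic of degree $D$. By (4.6) and Proposition 4.3, its image is parametrized by all monic real $f$ of degree $D-|d|$ with no root on $i\mathbb R$. The image thus has dimension $D-|d|$. Each fibre is a nonempty finite union of sets $\mathcal M_\psi$, of dimension $N(N+1)/2=N^2-D$. The total dimension is $N^2-|d|$. ∎

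## 6. Sharp losses, periodic media and loss of derivatives

*Proof of Corollary 2.3.* Write $\delta=\delta(M)$, and let $R\ge1$.

**Upper bound in (i).** By Theorem 2.1, $\mathcal E_{\mathbb R}(q_T)\gtrsim\int w_N|\widehat q_T|^2d\xi$. This settles the case $\delta=0$. Otherwise, let $n\ge1$ be the number of zeros of $w_N$.

If $q_T$ is supported in an interval of length $R$, then $|\widehat q_T|^2\le R\|q_T\|_{L^2}^2/(2\pi)$. The frequencies within distance $1/(nR)$ of a zero of $w_N$ therefore carry at most the fraction $1/\pi$ of $\|q_T\|_{L^2}^2$. At all other frequencies, $w_N\gtrsim R^{-2\delta}$. Hence

$$\|q_T\|_{L^2}^2\lesssim R^{2\delta}\int_{\mathbb R} w_N|\widehat q_T|^2d\xi. \tag{6.1}$$

**Lower bound in (i).** Choose $\eta$ with $d_N(\eta)=\delta$. Let $z(s)$ be the last column of $U_2(s)^{-1}$ in (3.4). This polynomial vector never vanishes, and $\mathcal R_M^\top z$ is divisible by $\psi_N$. By Lemma 3.2 and the boundedness of $\mathcal G_T$, there is $a\ge0$ such that

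$$z(i\xi)^*\mathcal G_T(\xi)z(i\xi)\lesssim|\xi-\eta|^{2\delta}(1+|\xi-\eta|)^a,\qquad \xi\in\mathbb R .$$

Take $0\ne\varphi\in C_c^\infty(0,1)$, and put $q_T=z(\partial_x)\big(e^{i\eta x}\varphi(x/R)\big)$. This datum is supported in $[0,R]$, and $\widehat q_T(\xi)=R\,\widehat\varphi(R(\xi-\eta))\,z(i\xi)$. As $R\to\infty$,

$$R^{-1}\|q_T\|_{L^2}^2\to|z(i\eta)|^2\|\varphi\|_{L^2}^2>0,\qquad \mathcal E_{\mathcal O}(q_T)\le\mathcal E_{\mathbb R}(q_T)\lesssim R^{1-2\delta}.$$

Both quadratic quantities are sums of the contributions of $\operatorname{Re}q_T$ and $\operatorname{Im}q_T$. One of these two real data gives the lower bound.

**Proof of (ii).** By (2.2), $\delta(M)\le D$. Conversely, for $0\le\delta\le D$, the profile with $d_N(0)=\delta$ and all other entries zero satisfies (2.2). Apply Theorem 2.1(ii) and (iii).

**Proof of (iii).** If $\operatorname{rank}B=N$, then $D=0$ and all the weights equal $1$. If $\operatorname{rank}B=N-1$, then $K=D=1$ and $\Lambda_M=\mathcal V_0[s]\oplus\psi_N\mathcal V_1[s]$. The polynomial $\psi_N$ is real and monic of degree at most one, so $|\psi_N(i\xi)|\ge\min\{|\xi|,1\}$. Lemmas 3.2 and 3.3 give the estimate.

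If $\operatorname{rank}B\le N-2$, then $\kappa_{N-1}\ge1$, so $D>K$. Apply (6.1) with the weight $\min\{|\xi|^{2K},1\}$. It shows that the estimate in $\mathcal Y_K^-$ would imply $\mathfrak C_{\mathbb R}(R)\lesssim R^{2K}$. This is false when $\delta(M)=D$. ∎

In the last two proofs we use the pole placement theorem [13]. If a real pair $(A',B')$ satisfies the Kalman condition, then $A'+B'F$ can be given any monic real characteristic polynomial of the appropriate degree by a real $F$.

*Proof of Corollary 2.4.* Choose $M$ with $\delta(M)=\delta$. Suppose that the pair $(A^{-1}(M+cI),A^{-1}B)$ fails the Kalman condition. By the Hautus test, $\operatorname{rank}(sA+M+cI,B)<N$ for some $s\in\mathbb C$. Then $\psi_N(s)=0$, and $-c$ is an eigenvalue of $sA+M$. This happens for only finitely many $c$.

Fix any other real $c$. Choose $F$ so that $A^{-1}(M+cI+BF)$ has $N$ distinct eigenvalues in $i\mathbb Z$. By (3.1), replacing $M$ with $M+cI+BF$ does not change its profile. After this replacement, $P(x)=e^{xA^{-1}M}$ is $2\pi$-periodic and satisfies $AP'=MP$.

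For $\tilde q=P^\top q$ we have

$$\tilde q_t+\big((P^{-1}AP)^\top\tilde q\big)_x=P^\top(q_t+A^\top q_x+M^\top q),\qquad (P^{-1}B)^\top\tilde q=B^\top q .$$

So $q\mapsto\tilde q$ identifies the adjoint solutions of (1.1) with those of (2.3). It preserves supports and observations, and it changes $L^2$ norms by bounded factors. Corollary 2.3(i) concludes the proof. ∎

*Proof of Corollary 2.5.* Take a pair $(A_1,b)$ with one control that satisfies (H), so that $D=N(N-1)/2$. Choose a coupling $M_1$ with $d_N(0)=D$. The square Kalman matrix $\mathcal R(\zeta)$ of $(\zeta A_1+M_1,b)$ has determinant $c_0\zeta^D$ with $c_0\ne0$, and it has rank $N-1$ at $\zeta=0$.

The controllable subspace of $(M_1,b)$ thus has codimension one, and the remaining eigenvalue is real. By pole placement on that subspace and (3.1), we may assume that $M_1$ has real, simple, nonzero eigenvalues.

Now exchange the roles of the matrices: put $A=M_1$ and $M=A_1$. The Kalman determinant of $(sA+M,b)$ is $s^D\det\mathcal R(1/s)=c_0$, for $s\neq0$ and hence for all $s$.

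Near $\zeta=0$, the matrix $(A+\zeta M)^\top$ has distinct analytic eigenvalues $\lambda_j(\zeta)$ and an analytic eigenbasis $z_j(\zeta)$. They satisfy

$$\mathcal R(\zeta)^\top z_j=(b^\top z_j)\,(1,\lambda_j,\dots,\lambda_j^{N-1})^\top .$$

The Vandermonde matrix is invertible and $\operatorname{rank}\mathcal R(0)=N-1$. So exactly one factor $b^\top z_j$ vanishes at $\zeta=0$, and taking determinants shows that it vanishes to order $D$.

For this $j$ and large integers $n$, put $\zeta_n=1/(in)$ and

$$q_n(t,x)=e^{inx+in\lambda_j(\zeta_n)(T-t)}z_j(\zeta_n).$$

This is an adjoint solution on the torus. Since $in\lambda_j(\zeta_n)=in\lambda_j(0)+O(1)$, we have $|q_n|\asymp1$ and $|b^\top q_n|\asymp n^{-D}$ on $[0,T]\times\mathbb T$.

By duality, null controllability of all data in $H^\beta$ implies $\|q(0)\|_{H^{-\beta}}\lesssim\|b^\top q\|_{L^2((0,T)\times\mathbb T)}$. Applied to $q_n$, this gives $n^{-\beta}\lesssim n^{-D}$, so $\beta\ge D$. ∎

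## 7. Conclusion and perspectives

Under (H), the principal part fixes upper bounds for the partial sums of the vanishing orders, and it imposes no other restriction. For estimates that must allow for an arbitrary zero-order coupling, the optimal exponent is the total depth $D$. It exceeds the Kalman index as soon as two components are unobserved.

Three questions are not treated here. The first is the full list of profiles when the coupling is constrained, for instance by a prescribed pattern of zeros. The second is the codimension of profiles with $|d|<D$ when there are several controls. The third is the joint dependence of the constants on $T$ and on the size of $M$.
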